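# An Unconditional Hierarchy of Multi-Focused Answer Sets under Modular Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

In communicating answer set programming, a sequence of leaders may successively discard the answer sets that are not minimal for them. Each leader adds a level of the polynomial hierarchy, but this does not tell us how much is communicated. We measure expressiveness by *bandwidth*, the number of atoms shared by the sites over which a program is distributed. The numbers of sites and leaders are fixed, and the sites hold normal or disjunctive programs of arbitrary size.

When every leader is either private to one site or spread over all sites, we determine the bandwidth needed for every Boolean function up to an additive constant. With private leaders only, it is the logarithm of the communication complexity of the function, for protocols in which the sites speak in the order of the leaders. A leader spread over all sites contributes a further logarithm. We deduce the cost of translating, site by site, between any two such orders of leaders. This gives a strict hierarchy without any complexity assumption.

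For leaders spread over arbitrary sets of sites, we determine the translation cost to within one exponential. We also give a distributed algorithm for brave reasoning whose communication across each cut is a tower of exponentials of optimal height.

## 1 Introduction

Answer set programming (ASP) describes a problem by rules whose stable models are its solutions (Gelfond and Lifschitz 1991). In communicating ASP, the rules belong to several component programs that may ask one another whether a literal holds. Bauters et al. (2013) set out to determine how much expressiveness is due to this communication, as opposed to the components themselves. Their central notion is the *multi-focused answer set*. Leaders take turns, and each keeps only those remaining answer sets in which its own conclusions are minimal. For normal programs with $k$ leaders, they show that brave reasoning is $\Sigma^P_{k+1}$-complete.

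Two questions remain. First, a completeness result concerns a machine that sees the whole program. It does not say what focusing allows the components to convey to each other, and it separates $k$ leaders from $k+1$ only under a complexity assumption. Second, Bauters et al. observe that distributed algorithms for multi-context systems do not obviously extend to multi-focused answer sets. They leave distributed evaluation open.

A small example shows what is at stake. Two offices each keep a record of $\ell$ bits, and a literal should be bravely true exactly when the records agree. With ordinary answer sets, the offices must share about $\ell$ atoms. With one leader, $\log \ell+O(1)$ atoms suffice. The first office allows one answer set for each position, displaying that position and its bit. A leader in the second office reacts to the whole collection of answer sets, and hence to the whole record. The message is carried by *which answer sets exist*.

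We show that this idea, suitably iterated, accounts for the expressiveness of focusing. We fix a number of sites and a sequence of leaders, allow normal or disjunctive programs of any size at the sites, and count the atoms that the sites share. A leader is *private* if its rules are at one site, and *global* if all sites may contribute rules to it. Our contributions are the following.

1. For private and global leaders, we characterise the bandwidth of every Boolean function up to an additive constant (Theorem 1). A private leader corresponds to one exponentially long message. A global leader corresponds to exponentially many more shared atoms.
2. Between any two such sequences of leaders, we determine the tower height of the bandwidth required by a modular translation (Theorem 2). For instance, if the leaders are private to different sites, then omitting one or changing their order forces an exponential increase. The lower bounds hold however large the translated programs are.
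3. For leaders spread over arbitrary sets of sites, we give a distributed algorithm for brave reasoning and a matching lower bound on the tower height of its communication across every cut (Theorem 3). We also determine the cost of translation to within one exponential (Theorem 4).

All proofs are given in the appendix.

## 2 Background on communicating programs

A *literal* is an atom or its classical negation. A *situated literal* $Q{:}l$ pairs a component name $Q$ with a literal $l$. A *situated rule* has the form
$$Q{:}\gamma\leftarrow\alpha,\ \mathit{not}\ \beta,$$
where $\gamma$ is a nonempty set of literals, read disjunctively, and $\alpha,\beta$ are sets of situated literals. The rule belongs to component $Q$, and it is *normal* if $|\gamma|=1$. A *communicating program* is a finite set of situated rules. A constraint $\leftarrow \mathit{body}$ abbreviates $Q{:}\mathit{fail}\leftarrow \mathit{body},\mathit{not}\ Q{:}\mathit{fail}$ for a fresh atom $\mathit{fail}$.

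For a set $I$ of situated literals, let $I_Q=\{l\mid Q{:}l\in I\}$. To form the reduct $Q^I$, evaluate in $I$ those body conditions of $Q$ that use $\mathit{not}$ or refer to another component. Delete a rule if one of these conditions fails, and otherwise delete the conditions. The set $I$ is an *answer set* if every $I_Q$ is consistent and is a minimal model of $Q^I$.

**Definition 1** (Bauters et al. 2013). Every answer set is $()$-focused. A $(Q_1,\dots,Q_t)$-*focused answer set* is a $(Q_1,\dots,Q_{t-1})$-focused answer set $M$ such that no $(Q_1,\dots,Q_{t-1})$-focused answer set $M'$ has $M'_{Q_t}\subsetneq M_{Q_t}$.

We write $[n]=\{1,\dots,n\}$ and $\lg x=\log_2\max(x,2)$. For $h\ge0$, put
$$E_0(x)=x,\qquad E_{h+1}(x)=2^{E_h(x)},\qquad E_{-h-1}(x)=\lg E_{-h}(x).$$
We write $F\lesssim E_d$ if $F(b)\le E_d(b+c)+c$ for some constant $c$ and all large $b$. Likewise, $F\gtrsim E_d$ means $F(b)\ge E_d(b-c)-c$. If both hold, we write $F\approx E_d$.

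## 3 Sites and bandwidth

Fix $m\ge2$ sites, with pairwise disjoint supplies of atoms.

**Definition 2.** A *schedule* is a sequence $\sigma=(C_1,\dots,C_k)$ of nonempty subsets of $[m]$. Its *leaders* are distinct components $Q_1,\dots,Q_k$. Leader $t$ is *private* if $C_t=\{i\}$, written $i$, and *global* if $C_t=[m]$, written $*$. A schedule is *private* if all its leaders are private. It is *pure* if each leader is private or global.

On two sites, every schedule is pure. Throughout, hidden constants depend only on $m$ and on the schedules involved.

**Definition 3.** The *board* of bandwidth $b\ge1$ is an unfocused component $B$ with the rules $c_r\leftarrow\mathit{not}\ \bar c_r$ and $\bar c_r\leftarrow\mathit{not}\ c_r$ for $r\in[b]$. A *$(\sigma,b)$-module* for site $i$ is a finite set $P_i$ of situated rules such that:

- apart from $B{:}c_1,\dots,B{:}c_b$, which may occur in bodies, it mentions only atoms of site $i$, in components other than $B$;
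- it contains rules of $Q_t$ only if $i\in C_t$.

The modules $P_1,\dots,P_m$ are *accepted* if $B{:}c_1$ belongs to some $(Q_1,\dots,Q_k)$-focused answer set of $B\cup P_1\cup\dots\cup P_m$.

The board is only a normal form. Suppose that the components of a communicating program are distributed over the sites, and that $b$ situated literals are asked across sites. Give each such literal $R{:}l$ a board atom $c$, and let the other sites ask $B{:}c$ instead. Add to $R$ the constraints
$$\leftarrow B{:}c,\ \mathit{not}\ R{:}l\qquad\qquad \leftarrow R{:}l,\ \mathit{not}\ B{:}c .$$
Tie the query literal to $c_1$ in the same way. The reduct evaluates questions to other components in the candidate answer set, so the projections of the answer sets on the original components are unchanged. We obtain modules of bandwidth $b+1$ for a private schedule. Leaders that are not private arise when one component collects literals from several sites in order to minimise them jointly.

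**Definition 4.** Let $f:X_1\times\dots\times X_m\to\{0,1\}$. The *bandwidth* $w_\sigma(f)$ is the least $b$ for which there are $(\sigma,b)$-modules $P_i(x_i)$, for $i\in[m]$ and $x_i\in X_i$, such that $P_1(x_1),\dots,P_m(x_m)$ are accepted exactly when $f(x_1,\dots,x_m)=1$. The sets $X_i$ are arbitrary, and a minimum over the empty set is $\infty$.

**Definition 5.** A *modular translation* from $(\sigma,b)$ to $(\tau,b')$ consists of one map per site, from its $(\sigma,b)$-modules to its $(\tau,b')$-modules, such that a tuple of modules is accepted exactly when its image is. The least possible $b'$ is denoted by $\mathrm{cost}_{\sigma\to\tau}(b)$.

A translation may introduce any number of private atoms and rules. The two notions are related by
$$\mathrm{cost}_{\sigma\to\tau}(b)=\max\{w_\tau(f)\mid w_\sigma(f)\le b\}.\tag{1}$$
Indeed, a translation can be applied to the modules for any such $f$. Conversely, acceptance of $(\sigma,b)$-modules is itself a function $f$ with $w_\sigma(f)\le b$.

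A leader without rules has no effect. Hence $w_\tau\le w_\sigma$ whenever $\sigma$ is a subsequence of $\tau$.

## 4 Simulating Protocols with Private Leaders

We begin with the example from the introduction. For a board value $u$, let $\langle u\rangle$ be the conjunction of conditions $B{:}c_r$ and $\mathit{not}\ B{:}c_r$ that spells its binary code.

**Example 1.** Sites 1 and 2 hold $x,y\in\{0,1\}^\ell$, and the only leader is at site 2. The board values are $\mathit{ok}$ and the pairs $(p,\beta)\in[\ell]\times\{0,1\}$. Only the code of $\mathit{ok}$ makes $c_1$ true, and constraints exclude unused codes. Site 1 has the constraints $\leftarrow\langle p,1-x_p\rangle$. Site 2 has, for all $p$ and $\beta$, the rules
$$Q_1{:}d_{p,\beta}\leftarrow\langle p,\beta\rangle\qquad Q_1{:}d_{p,1-y_p}\leftarrow\langle \mathit{ok}\rangle\qquad Q_1{:}\mathit{ok}\leftarrow\langle \mathit{ok}\rangle .$$
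Focusing removes the answer set that shows $\mathit{ok}$ exactly when $x_p=1-y_p$ for some $p$. Thus the modules are accepted exactly when $x=y$.

A leader can also write a message, by removing answer sets. This leads to the following protocols.

**Definition 6.** Let $\rho=(i_1,\dots,i_r)$ be a private schedule. In a *$\rho$-protocol*, every site first publishes an opening message that depends only on its input. Then sites $i_1,\dots,i_r$ publish one message each, in that order. These messages may depend on the writer's input and on all earlier messages. The transcript must determine the value of $f$. We let $D_\rho(f)$ be the least $\ell\ge1$ for which messages of $\ell$ bits suffice.

We also use the nondeterministic communication complexity $N(f)=\lg n$, where $n$ is the least number of product sets whose union is $f^{-1}(1)$ (Kushilevitz and Nisan 1997).

**Proposition 1.** *For every function $f$ and private schedule $\rho$:*

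1. *$N(f)\le w_{()}(f)\le N(f)+2$;*
2. *$\lg D_\rho(f)\le w_\rho(f)$;*
3. *if $\rho$ is nonempty, then $w_\rho(f)\le\lg D_\rho(f)+O(1)$.*

The order of the speakers matters. The *contraction* of $\rho$ replaces each run of equal sites by a single occurrence.

**Proposition 2.** *Let $\rho,\rho'$ be private schedules such that the contraction of $\rho$ is not a subsequence of $\rho'$. There are functions $f_n$, for even $n$, with $D_\rho(f_n)\le\lceil\lg n\rceil$ and $D_{\rho'}(f_n)=\Omega(n)$.*

The protocol behind Proposition 1(2) also has a consequence for computational complexity. In the next statement only, $m$ and $k$ are part of the input.

**Corollary 1.** *Consider normal modules of total size $n$ and bandwidth $O(\log n)$, where all leaders are private and each site has at most one. Acceptance is in $\Delta^P_3$, whatever the number of leaders.*

Unless the polynomial hierarchy collapses, the $\Sigma^P_{k+1}$-hardness for $k\ge2$ leaders at separate sites therefore requires more than logarithmic bandwidth.

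## 5 Global Leaders and the Hierarchy

Example 1 compares two given strings. A global leader can compare strings that the sites *choose*. Each site guesses its own copy of a large board, and the leader removes the answer sets in which two copies differ. The real board then only has to name a position in the large one. This is all that a global leader can achieve, and it makes the private leaders before it redundant.

**Proposition 3.** *Let $\pi$ be a private schedule, possibly empty, and let $\rho$ be any schedule. For every $f$,*
$$w_{(\pi,*,\rho)}(f)=\lg w_\rho(f)\pm O(1).$$

For a pure schedule $\sigma$, let $h(\sigma)$ be its number of global leaders. Its *tail* is the part after the last global leader, or all of $\sigma$ if there is none.

**Theorem 1.** *Let $\sigma$ be a pure schedule with $h$ global leaders and tail $\rho$. For every function $f$,*
$$w_\sigma(f)=\begin{cases}E_{-h}(N(f))\pm O(1)&\text{if $\rho$ is empty},\\ E_{-h-1}(D_\rho(f))\pm O(1)&\text{otherwise}.\end{cases}$$
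*The upper bounds are attained by normal modules, and the lower bounds hold for disjunctive modules.*

In this measure, disjunction in the components is worth at most a constant number of shared atoms. The growth rate of the bandwidth depends only on the leaders.

**Theorem 2.** *Let $\sigma,\tau$ be pure schedules. Put $\varepsilon=0$ if the contraction of the tail of $\sigma$ is a subsequence of the tail of $\tau$, and $\varepsilon=1$ otherwise. Then*
$$\mathrm{cost}_{\sigma\to\tau}\approx E_d,\qquad\text{where } d=h(\sigma)-h(\tau)+\varepsilon .$$

Table 1 lists some instances.

*Table 1. The height $d$ for translations from $\sigma$ (rows) to $\tau$ (columns).*

| | $()$ | $(1)$ | $(1,2)$ | $(2,1)$ | $(*)$ | $(*,1)$ |
|---|---|---|---|---|---|---|
| $()$ | 0 | 0 | 0 | 0 | −1 | −1 |
| $(1)$ | 1 | 0 | 0 | 0 | 0 | −1 |
| $(1,2)$ | 1 | 1 | 0 | 1 | 0 | 0 |
| $(*)$ | 1 | 1 | 1 | 1 | 0 | 0 |
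| $(*,1)$ | 2 | 1 | 1 | 1 | 1 | 0 |

Say that $\tau$ *simulates* $\sigma$ if $\mathrm{cost}_{\sigma\to\tau}$ is polynomially bounded. Distinguishing $d\le0$ from $d\ge1$ gives the hierarchy.

**Corollary 2.** *For pure schedules, $\tau$ simulates $\sigma$ exactly when $h(\sigma)<h(\tau)$, or $h(\sigma)=h(\tau)$ and $\varepsilon=0$. In these cases bandwidth $b+O(1)$ suffices. In all other cases bandwidth $2^{b-O(1)}$ is necessary.*

In particular, $k$ private leaders at distinct sites cannot be simulated by fewer private leaders, nor by the same leaders in another order. One global leader simulates every private schedule. No fixed number of private leaders compensates for the loss of a global one.

## 6 Distributed Evaluation

We now allow arbitrary schedules. Each site knows only its own module, and the sites must decide acceptance by sending messages to each other. The cost across a cut is not determined by the number of leaders that cross it. A leader adds an exponential between two sites only on top of the connection that earlier leaders have built between them.

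**Definition 7.** For $\sigma=(C_1,\dots,C_k)$, define equivalence relations $\sim_h^t$ on the sites, for $0\le t\le k$ and $h\ge0$, as follows.

- All sites are related by $\sim_0^t$.
- For $h\ge1$, the relation $\sim_h^0$ is equality.
- For $t\ge1$, the relation $\sim_{h+1}^t$ is the least equivalence relation containing $\sim_{h+1}^{t-1}$ and all pairs $i,j\in C_t$ with $i\sim_h^{t-1}j$.

For $i\ne j$, let $\lambda_\sigma(i,j)$ be the largest $h$ with $i\sim_h^k j$.

**Example 2.** For $\sigma=(\{1,2\},\{3,4\})$, both leaders cross the cut between $\{1,3\}$ and $\{2,4\}$, but $\lambda_\sigma\le1$ everywhere. For $\sigma=(\{1,2\},\{2,3\},\{1,3\})$, only one leader contains both 1 and 3. Nevertheless $\lambda_\sigma(1,3)=2$, because the first two leaders have already connected these sites.

**Theorem 3.** *For every schedule $\sigma$ there is a constant $c$ with the following properties.*

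1. *Acceptance of $(\sigma,b)$-modules is decided by a deterministic protocol in which sites $i$ and $j$ exchange at most $E_{\lambda_\sigma(i,j)+1}(b+c)$ bits.*
2. *Split the sites into two nonempty parts, and let $H$ be the maximum of $\lambda_\sigma(i,j)$ across the split. For all large $b$, every protocol deciding acceptance sends at least $E_{H+1}(b-c)$ bits across the split in the worst case. This also holds for randomised protocols with error at most $1/3$.*

One protocol thus attains the optimal tower height on all cuts at once. The same numbers govern translations.

**Theorem 4.** *For arbitrary schedules $\sigma,\tau$, let $\Delta=\max_{i\ne j}\big(\lambda_\sigma(i,j)-\lambda_\tau(i,j)\big)$. Then $\mathrm{cost}_{\sigma\to\tau}\gtrsim E_\Delta$ and $\mathrm{cost}_{\sigma\to\tau}\lesssim E_{\Delta+1}$.*

## 7 Case Study: diagnosis of a device at two sites

Bauters et al. obtain subset-minimal diagnoses by focusing on a component that copies the assumed hypotheses. Suppose that a device is described at two sites. Each site has its own theory, hypotheses and observations, and the two share the values of $b$ wires. We ask whether the first wire can be live under a preferred diagnosis.

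If the hypotheses of site 1 are minimised first and those of site 2 afterwards, the schedule is $(1,2)$. By Proposition 1, four messages of $2^b$ bits answer the question, however large the theories are.

If all hypotheses are minimised jointly, the schedule is $(*)$, and Theorem 3 gives a worst-case cost of $2^{2^{b\pm O(1)}}$ bits. The lower bound applies to diagnosis with arbitrary normal theories. Indeed, a module can move the rules of its leader to an unfocused component, guess one hypothesis for each literal of that leader, and use constraints to make the two agree. Joint minimality is therefore exponentially more expensive to communicate than minimality site by site.

## 8 Related Work

Communicating programs are closely related to the multi-context systems of Brewka and Eiter (2007). Dao-Tran et al. (2010) compute the equilibria of such systems by exchanging partial belief states, without a sequence of minimisations. The computational complexity of repeated minimisation was determined by Cadoli et al. (2005) for nested circumscription and by Bauters et al. (2013) for multi-focused answer sets. Those results do not measure the information exchanged.

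Comparing nonmonotonic formalisms through modular translations goes back to Imielinski (1987) and Gottlob (1995), and was developed for ASP by Janhunen (2006). Our notion of modularity is permissive: a whole site is translated at once, and only one query must be preserved. Translations then always exist, and the question becomes how much they must widen the interface.

The towers in our results have several precedents. On bounded treewidth, each quantifier block of a quantified Boolean formula costs an exponential (Chen 2004; Capelli and Mengel 2018), with matching time lower bounds under the exponential time hypothesis (Fichte et al. 2020). The types in our Lemma 2 adapt the subset construction used in that work, and by Jakl et al. (2009) for ASP. Matz et al. (2002) use tower growth to separate the monadic alternation hierarchy unconditionally, and Reiter (2023) derives from this an infinite hierarchy for distributed decision. Comparing long strings by naming a short position, as in Lemma 3, is a familiar device in such arguments. What we add is a characterisation for every individual function, the dependence on the sites that each leader spans, and the correspondence between private leaders and rounds.

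Round hierarchies and pointer chasing are due to Papadimitriou and Sipser (1984), Duris et al. (1987), and Nisan and Wigderson (1993). Proposition 2 is a variant of their results for prescribed speaking orders, and we include its proof for completeness. Our hierarchy differs from the polynomial hierarchy of communication complexity (Babai et al. 1986), because a leader compares local states of unbounded size. We claim no separation for that hierarchy.

## 9 Conclusions

We have measured the expressiveness of communicating normal and disjunctive programs by the number of atoms that their sites share. For a fixed schedule, a private leader amounts to one round of a protocol with exponentially long messages, and a global leader amounts to an exponentially wider board. This classifies all pure schedules, including all schedules on two sites and all schedules in which no leader is divided between sites. For arbitrary schedules, it determines the tower height of the communication needed for distributed brave reasoning.

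Two limitations remain. Our upper bounds concern communication, so the translations and local computations need not be polynomial. Moreover, for schedules that are not pure, Theorem 4 leaves a gap of one exponential in the cost of translation.

## Appendix A Result proofs

### A.1 Tables

It is convenient to replace modules by lists of their local answer sets, and to allow several boards.

A *frame* consists of finitely many boards. Each board has a finite set of values and is *seen* by a set of sites. One of them, the *main board*, is seen by all sites, and some of its values are designated as *goals*.

A *table* for site $i$ is a finite set of *local states*. A local state shows a value on each board that $i$ sees. For each leader $t$ with $i\in C_t$, it also has a finite set, called its *$t$-view*. A *global state* consists of one local state per site, agreeing on every board.

A global state $s'$ *$t$-dominates* $s$ if the $t$-view of $s'$ is included in that of $s$ at every site of $C_t$, and strictly so at one site at least. The leaders act in order. Leader $t$ removes the remaining global states that are $t$-dominated by a remaining one. The tables are *accepted* if a state showing a goal is left at the end. A frame *expresses* $f$ if each site can choose its table as a function of its input so that the tables are accepted exactly when $f=1$.

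**Lemma 1.** *Modules of bandwidth $b$ can be converted into tables over a single board with $2^b$ values. Tables over a single board with $n$ values can be converted into normal modules of bandwidth $\lceil\lg n\rceil+1$. Both conversions work site by site and preserve acceptance.*

*Proof.* Take as local states of site $i$ the answer sets of $B\cup P_i$. Such a state shows its assignment to $c_1,\dots,c_b$, and its $t$-view is its projection on $Q_t$. The goals are the assignments that make $c_1$ true.

In the whole program, the reduct of each component other than $B$ is a union of programs over disjoint atoms, one per site. Each part depends only on the board and on the literals of its site. The minimal models of such a union are the unions of minimal models of the parts. Hence answer sets correspond to global states, and strict inclusion on $Q_t$ corresponds to $t$-domination.

Conversely, encode the board values injectively so that $c_1$ is true exactly for the goals. Let $L_i$ be the table of site $i$, and let $u(s)$ be the value shown by $s\in L_i$. Give site $i$ an unfocused component $R_i$ with the rules
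$$e_s\leftarrow\langle u(s)\rangle,\ \mathit{not}\,\{e_{s'}\mid s'\in L_i,\ s'\ne s\}\qquad(s\in L_i)$$
and the constraint $\leftarrow\mathit{not}\,\{e_s\mid s\in L_i\}$. These select exactly one local state that matches the board. For every element $v$ of the $t$-view of $s$, add $Q_t{:}d_{i,v}\leftarrow R_i{:}e_s$. Answer sets again correspond to global states, with the same domination relations. ∎

### A.2 Private leaders

**Proof of Proposition 1.**

(1) Without leaders, tables are accepted exactly when some goal is shown by a local state of every site. For each goal, the inputs with this property form a product set. Hence $N(f)\le w_{()}(f)$.

Conversely, use the product sets of a cover as board values, all of them goals. Each site offers those product sets that are compatible with its input. Now apply Lemma 1.

(2) Take tables over a board with $2^b$ values. In the opening round, each site publishes the set of values shown in its table. The intersection $U$ of these sets is the set of values that occur in global states.

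Suppose that the next leader, $t$, is at site $i$. This site keeps those of its local states that show a value in $U$ and have a minimal $t$-view among such states. The global states of the resulting tables are exactly the survivors of leader $t$. Site $i$ publishes the set of values that its table still shows, and this is the new $U$.

At the end, the tables are accepted exactly when $U$ contains a goal. Every message has $2^b$ bits.

(3) Take a protocol for $\rho=(i_1,\dots,i_r)$ with messages of $\ell$ bits. Number the messages $1,\dots,m+r$, with the opening messages first. The last writer can compute $f$, so we may assume that the first bit of the last message is the answer.

The board values are the triples $u=(q,p,\beta)$, read as "bit $p$ of message $q$ is $\beta$". There are $2\ell(m+r)$ of them. The only goal is $(m+r,1,1)$. The local states of site $i$ that show $u$ are as follows.

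- If $i$ does not write message $q$, there is one state.
- If $q$ is the opening message of $i$, there is one state if $u$ describes that message correctly, and none otherwise.
- If $q=m+t$ and $i=i_t$, there is a state $(u,z)$ for every string $z\in\{0,1\}^{(q-1)\ell}$ after which site $i$ would write a message with bit $p$ equal to $\beta$.

Consider leader $t$, and let $q=m+t$. If $u$ belongs to message $q$, the $t$-view of $(u,z)$ is
$$\{u\}\cup\{(q',p',\beta')\mid q'<q\text{ and bit $p'$ of message $q'$ in $z$ differs from }\beta'\}.$$
Any other state of site $i_t$, showing a value $v$, has $t$-view $\{v\}$.

Views of the first kind all have the same size, which exceeds one. No singleton view belongs to message $q$. Thus the only strict inclusions between $t$-views place a singleton $\{v\}$ below the view of $(u,z)$, where $v$ belongs to an earlier message and contradicts $z$.

We claim that, just before leader $t$ acts, the remaining values of messages $q'<q$ are exactly those that describe the true transcript, and no global state showing another value has been removed. For $t=1$ this holds by construction. If it holds for $t$, then $(u,z)$ survives leader $t$ exactly when $z$ is the true transcript so far, and all other remaining states survive. The remaining values of message $q$ are therefore exactly the true ones, which completes the induction.

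The goal survives exactly when $f=1$. Lemma 1 gives bandwidth $\lg\ell+O(1)$. ∎

**Proof of Corollary 1.** Run the protocol from part (2) above, storing $U$ explicitly. Whether a table shows a given value is a question in NP. Each site has at most one leader, so its table is still unpruned when that leader acts. A value $u\in U$ survives exactly when there is a local state showing $u$ such that no local state showing a value in $U$ has a strictly smaller view. This is a question in $\Sigma_2^P$. There are at most $(m+k)2^b$ questions, each of polynomial size. ∎

**Proof of Proposition 2.** Additional speakers can remain idle, so we may replace $\rho$ by its contraction $(i_1,\dots,i_r)$. Note that $r\ge1$. Choose a site $i_0\ne i_1$.

Site $i_0$ receives $p_0\in[n]$. For $1\le j\le r$, site $i_j$ receives a map $g_j:[n]\to[n]$. The input of each site is thus a tuple of *entries* from $[n]$. Put $p_j=g_j(p_{j-1})$, and let $f_n=1$ exactly when $p_r\le n/2$. Publishing $p_0,\dots,p_r$ in turn shows that $D_\rho(f_n)\le\lceil\lg n\rceil$.

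Suppose that a $\rho'$-protocol for $f_n$ has messages of $\ell$ bits, where
$$\delta:=(|\rho'|+1)\ell+r\log_2(4n)\le n/12 .$$
We derive a contradiction, which proves $\ell=\Omega(n)$. We shall shrink the input set of each site $i$ to a set $Y_i$, always keeping at least a fraction $2^{-\delta}$.

Call a value *frequent* for an entry of site $i$ if the entry takes this value on at least a fraction $1/(4n)$ of $Y_i$. Call the entry *spread* if it has more than $n/2$ frequent values.

At most $n/2$ entries of a site are not spread. To see this, take the uniform distribution on $Y_i$. An entry that is not spread lies in some set of $n/2$ values with probability above $3/4$. With $H_2$ denoting binary entropy, its entropy is at most
$$\log_2(n/2)+H_2(1/4)<\log_2n-1/6 .$$
By subadditivity, the amounts by which the entropies of the entries fall short of $\log_2 n$ sum to at most $\delta$. So there are at most $6\delta\le n/2$ such entries.

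We are at *stage $j$* if $p_0,\dots,p_{j-1}$ are constant on $Y_1\times\dots\times Y_m$ and the entry $p_j$ of site $i_j$ is spread. Initially we are at stage 0. From stage $j<r$ we can *advance* as follows. Since $p_j$ has more than $n/2$ frequent values, it has a frequent value $v$ for which the entry $g_{j+1}(v)$ is spread. Restrict $Y_{i_j}$ to the inputs with $p_j=v$, losing a factor of at most $4n$. Since $i_{j+1}\ne i_j$, we are now at stage $j+1$.

Process the messages in order, taking that of $i_0$ last among the opening messages. If we are at stage $j$ and the next writer is $i_j$, first advance. Then restrict the writer's inputs to those producing its most common message, given the messages already fixed. This loses a factor of at most $2^\ell$. It preserves the current stage, since the writer is not the site that holds the current spread entry.

After the opening round we are at stage 1. The later advances match a prefix of $\rho$ as a subsequence of $\rho'$. By assumption they cannot match all of $\rho$, so we never have to advance from stage $r$. After the last message, advance to stage $r$ if necessary. There are $r$ advances in total, and each site writes at most $|\rho'|+1$ messages, so the bound $2^{-\delta}$ holds throughout.

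All remaining inputs have the same transcript. However, $p_r$ takes more than $n/2$ values on them, so $f_n$ is not constant on them. This is the contradiction. ∎

### A.3 Trading a leader for boards

Fix a schedule $(C_1,\dots,C_k)$. By induction on $t$, Definition 7 gives the following:

- $\sim_h^{t-1}$ refines $\sim_h^t$;
- $\sim_{h+1}^t$ refines $\sim_h^t$;
- $\sim_h^t$ is equality for $h>t$.

For an integer $a\ge1$, a *$(t,a)$-frame* has one board for each level $h\in\{0,\dots,t\}$ and each class of $\sim_h^t$. This board is seen by that class, and its values are the strings of $E_h(a)$ bits. Each site sees exactly one board per level, and the board of level 0 is the main board. In particular, a $(0,a)$-frame is a single board of $a$ bits.

Shorter strings can be padded with zeros. For $h\ge1$, any constant multiple of $E_h(a)$ is at most $E_h(a+O(1))$.

**Lemma 2.** *Suppose that the sites hold tables over a $(t-1,a)$-frame, with leaders $t,\dots,k$. They can compute tables over a $(t,a+O(1))$-frame, with leaders $t+1,\dots,k$, that are accepted exactly when the given tables are. The new frame does not depend on the tables.*

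*The computation uses a fixed sequence of $O(1)$ messages of fixed lengths. A message from $i$ to $j$ has at most $E_{h+1}(a+O(1))$ bits, for some $h$ with $i\sim_h^{t-1}j$. If $C_t=[m]$, no messages are needed.*

*Proof.* Write $C=C_t$. Consider the tree whose nodes are the pairs $(h,K)$, where $0\le h\le t$ and $K$ is a class of $\sim_h^{t-1}$. The children of $(h,K)$ are the nodes $(h+1,K')$ with $K'\subseteq K$. The leaves correspond to single sites.

*Types.* Fix a global state $s$. The *type* $T_{h,K}$ maps each tuple $y=(y_0,\dots,y_{h-1})$ of values for the levels below $h$ to a number in $\{0,1,2\}$. To define it, consider the choices of one local state for each site in $K$ such that:

- the chosen states agree on common boards and show $y$ on the levels below $h$;
- at every site in $K\cap C$, the chosen $t$-view is included in that of $s$.

The value $T_{h,K}(y)$ is 0 if there is no such choice, 2 if some such choice has a strict inclusion, and 1 otherwise. Leader $t$ removes $s$ exactly when the type of the root has value 2.

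Sites in different children of $(h,K)$ have only the boards of levels at most $h$ in common. Hence, for $h<t$,
$$T_{h,K}(y)=\max_{y_h}\ \mu\big(T_{h+1,K'}(y,y_h): (h+1,K')\text{ a child of }(h,K)\big),\tag{2}$$
where $\mu$ is 0 if one of its arguments is 0, and is their maximum otherwise. A type at level $h+1$ can be written with
$$2\cdot2^{E_0(a)+\dots+E_h(a)}\le E_{h+1}(a+O(1))$$
bits.

*Messages.* If $K\cap C=\emptyset$, the type of $(h,K)$ does not depend on $s$. Proceeding from the leaves upwards, one site of each such node sends its type to the other sites of the parent node. The sender obtains this type from its own table if the node is a leaf, and from (2) otherwise. These messages satisfy the stated bounds, and there are none if $C=[m]$.

*New boards.* Place each old board of level $h$, as a field, on the board of the $\sim_h^t$-class that contains its class. For each inner node $(h,K)$ that meets $C$, add a field listing the types of its children that meet $C$. By Definition 7, the set $K\cap C$ lies in one class of $\sim_{h+1}^t$. Put the new field on the level-$(h+1)$ board of that class. All fields fit into a $(t,a+O(1))$-frame. The goals are unchanged apart from padding.

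*New tables.* A new local state consists of an old local state $s_i$ together with values for the additional fields that site $i$ sees. It inherits the views of $s_i$. A site outside $C$ allows all values of the additional fields. A site $i\in C$ requires that:

1. the entry for its own leaf is the type determined by $s_i$ and its table;
2. the entry for every other node on the path from this leaf to the root, excluding the root, satisfies (2);
3. equation (2) gives the root a value different from 2.

The site can check these conditions, since it sees or has been told the type of every child of a node on that path.

Every entry is checked by some site of $C$. By induction from the leaves, all entries in a new global state are the true types for the underlying old global state. The new global states therefore correspond bijectively to the survivors of leader $t$, with the same goals and the same later views. ∎

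**Lemma 3.** *If a $(t,a)$-frame expresses $f$ with leaders $t+1,\dots,k$, where $t\ge1$, then some $(t-1,a+O(1))$-frame expresses $f$ with leaders $t,\dots,k$.*

*Proof.* A *link* is a triple $(i,j,h)$ such that $i,j\in C_t$ are distinct, $1\le h\le t$, and $i\sim_{h-1}^{t-1}j$. Take a $(t-1,a)$-frame and add to its main board a *mode*, which is either "regular" or a link. This takes $O(1)$ bits. The goals are the old goals in regular mode.

*Regular states.* Let $y_h(s_i)$ be the value that an old local state $s_i$ shows at level $h$. Keep $s_i$ as a new local state. It shows regular mode, and it shows $y_h(s_i)$ on its new board of level $h$ for each $h<t$.

Regular states form a new global state exactly when $y_h(s_i)=y_h(s_j)$ whenever $i\sim_h^{t-1}j$. By Definition 7, they form an old global state exactly when, in addition,
$$y_h(s_i)=y_h(s_j)\quad\text{for every link }(i,j,h).\tag{3}$$

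*Test states.* A string at level $h\ge1$ has $E_h(a)=2^{E_{h-1}(a)}$ positions. We identify these positions with the values of a board at level $h-1$. For each link $e=(i,j,h)$ and each such position $p$, every site gets a test state $(e,p)$. It shows mode $e$, the value $p$ at level $h-1$, and zeros at the other levels. In a global state of mode $e$, sites $i$ and $j$ use the same $p$, because they see the same board at level $h-1$. Every $p$ occurs in some such global state.

*Views.* At a site of $C_t$, the regular state $s_i$ gets the $t$-view
$$\{\top\}\cup\{(h,p,\beta)\mid 1\le h\le t\text{ and bit $p$ of $y_h(s_i)$ is }\beta\}.$$
For $e=(i,j,h)$, the test state $(e,p)$ gets the $t$-view $\{(h,p,0)\}$ at site $i$, the $t$-view $\{(h,p,1)\}$ at site $j$, and the empty $t$-view at the other sites of $C_t$. For later leaders, regular states keep their old views. Test states get the view $\{\bot\}$, where $\bot$ occurs in no old view.

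All regular $t$-views have the same size, so no regular global state $t$-dominates another. A regular global state is $t$-dominated by a test state exactly when, for some link $(i,j,h)$, some position holds 0 in $y_h(s_i)$ and 1 in $y_h(s_j)$. Links are symmetric in $i$ and $j$, so this happens exactly when (3) fails.

The regular survivors of leader $t$ are thus exactly the old global states. For the later leaders, a test state never dominates a regular state, so the regular states are removed just as before. Test states never show a goal. ∎

### A.4 The main results

**Proof of Proposition 3.** We use the relations of Definition 7 for the schedule $(*,\rho)$. A $(1,a)$-frame then has two boards, of $a$ and $2^a$ bits, both seen by all sites.

For the upper bound, let $a=\lceil\lg w_\rho(f)\rceil$. By Lemma 1, a single board of $2^a$ bits expresses $f$ with the leaders of $\rho$. Use it as the board of level 1, and let the main board show whether its value is a goal. Lemmas 3 and 1 give
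$$w_{(\pi,*,\rho)}(f)\le w_{(*,\rho)}(f)\le a+O(1).$$

For the lower bound, let $b=w_{(\pi,*,\rho)}(f)$ and take tables over a board of $b$ bits. Run the protocol of Proposition 1(2) for the leaders of $\pi$. Its transcript $z$ has $(m+|\pi|)2^b$ bits. It leaves each site with a pruned table that depends only on its input and on $z$. Apply Lemma 2 to these tables and the global leader. This needs no messages, and it gives tables for the leaders of $\rho$ over two boards with $O(2^b)$ bits in total.

Combine these two boards and $z$ into one board. Each site offers the states of its new table for every $z$ in which its own messages are the ones it would write. Only the true transcript is offered by all sites. The combined board therefore expresses $f$ with the leaders of $\rho$. By Lemma 1, $w_\rho(f)=O(2^b)$. ∎

**Proof of Theorem 1.** Since $|\lg x-\lg y|\le|x-y|$, applying Proposition 3 once per global leader gives
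$$w_\sigma(f)=E_{-h}(w_\rho(f))\pm O(1).\tag{4}$$
Now apply Proposition 1. The statement about normal and disjunctive modules follows from Lemma 1. ∎

**Proof of Theorem 2.** Let $\rho,\rho'$ be the tails of $\sigma,\tau$, and let $h=h(\sigma)$. We first establish two facts about the tails.

**(a)** *For every $f$, we have $w_{\rho'}(f)\le E_\varepsilon(w_\rho(f)+O(1))$.*

Suppose that $\varepsilon=0$. If $\rho$ is empty, then $w_{\rho'}\le w_\rho$. Otherwise, concatenate consecutive messages of the same site and let the additional speakers of $\rho'$ remain idle. This gives $D_{\rho'}\le|\rho|D_\rho$, and Proposition 1 applies.

Suppose that $\varepsilon=1$. The inputs that produce a given transcript form a product set, so $N(f)\le(m+|\rho|)D_\rho(f)$. By Proposition 1,
$$w_{\rho'}(f)\le w_{()}(f)\le(m+|\rho|)2^{w_\rho(f)}+2 .$$

**(b)** *For every large integer $a$, there is an $f$ with $w_\rho(f)\le a+O(1)$ and $w_{\rho'}(f)\ge E_\varepsilon(a)-O(1)$.*

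If $\varepsilon=1$, take $n=E_2(a)$ in Proposition 2 and apply Proposition 1.

If $\varepsilon=0$, give sites 1 and 2 subsets of $[n]$, where $n=2^a$, and let $f$ say whether these intersect. Then $N(f)\le a$, so $w_\rho(f)\le a+2$. The $2^n$ inputs of the form $(S,[n]\setminus S)$ must have distinct transcripts in any protocol. Otherwise, exchanging the halves of two of them would give an intersecting pair with the same transcript. Hence $D_{\rho'}(f)\ge n/(m+|\rho'|)$, and $w_{\rho'}(f)\ge a-O(1)$.

Now suppose that $w_\sigma(f)\le b$. By (4) and (a), we have $w_{\rho'}(f)\le E_{h+\varepsilon}(b+O(1))$. Applying (4) to $\tau$ gives $w_\tau(f)\le E_d(b+O(1))+O(1)$.

Conversely, take $a=E_h(b-c)$ in (b). For a sufficiently large constant $c$, equation (4) gives $w_\sigma(f)\le b$ and $w_\tau(f)\ge E_d(b-c)-O(1)$. Both bounds on the cost follow from (1). ∎

**Proof of Theorem 3.**

(1) By Lemma 1, the modules give tables over a $(0,b)$-frame. Apply Lemma 2 for $t=1,\dots,k$. The result is a system of tables over a $(k,b+O(1))$-frame, with no leaders left.

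Each site deletes its local states that do not show a goal. It remains to decide whether a global state exists. For this, run the message phase in the proof of Lemma 2 with $t=k+1$ and $C=\emptyset$. Every site can then compute the type of the root by (2). Its value is nonzero exactly when a global state exists.

There are $O(1)$ messages in all. Each message between $i$ and $j$ has at most $E_{h+1}(b+O(1))$ bits for some $h\le\lambda_\sigma(i,j)$.

(2) Let $i,j$ be distinct sites, and put $H=\lambda_\sigma(i,j)$. In a $(k,a)$-frame they see a common board of level $H$, which has $n=E_{H+1}(a)$ values. Give each of the two sites a set of such values as its input, and let it offer only those values. Impose no other restriction, and let every value of the main board be a goal. With no leaders, this frame expresses the function $\mathrm{INT}^{i,j}_n$ that says whether the two sets intersect. Applying Lemma 3 for $t=k,\dots,1$, and then Lemma 1, gives
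$$w_\sigma\big(\mathrm{INT}^{i,j}_n\big)\le a+O(1)\qquad\text{for } n=E_{\lambda_\sigma(i,j)+1}(a).\tag{5}$$

Choose $i,j$ on opposite sides of the split so that $H$ is maximal, and take $a=b-O(1)$. A protocol for acceptance then yields a two-party protocol for set disjointness on $n$ elements. This problem requires $\Omega(n)$ bits even with randomisation and error $1/3$ (Kalyanasundaram and Schnitger 1992; Razborov 1992). The constant factor is absorbed into $c$. ∎

**Proof of Theorem 4.** For the lower bound, choose $i,j$ attaining $\Delta$, and put $g=\lambda_\tau(i,j)$. Let $A$ be the class of $i$ at level $g+1$ after the last leader of $\tau$. Then $j\notin A$, and the maximum of $\lambda_\tau$ across the split defined by $A$ is $g$.

By (5), there is a constant $c$ such that $\mathrm{INT}^{i,j}_n$ has $\sigma$-bandwidth at most $b$ for $n=E_{g+\Delta+1}(b-c)$. Let $b'$ be its $\tau$-bandwidth. Theorem 3(1) computes this function with at most $E_{g+1}(b'+O(1))$ bits across the split, whereas $\Omega(n)$ bits are necessary. Hence $b'\ge E_\Delta(b-c)-O(1)$, and (1) applies.

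For the upper bound, let $f$ be acceptance of $(\sigma,b)$-modules, and take the protocol of Theorem 3(1). Choose $c$ so large that each pair $i,j$ exchanges at most $E_{\lambda_\sigma(i,j)+1}(b+c)/m^2$ bits. Put $a=\lceil E_{\Delta+1}(b+c)\rceil$. By the definition of $\Delta$,
$$E_{\lambda_\tau(i,j)}(a)\ge E_{\lambda_\sigma(i,j)+1}(b+c)\qquad\text{for all } i\ne j .$$
In a $(|\tau|,a)$-frame for $\tau$, we can therefore place the messages of each pair $i,j$ on their common board of level $\lambda_\tau(i,j)$.

Each site allows exactly those board values for which its outgoing messages follow the protocol and its final answer is "accepted". All values of the main board are goals. Only the true run is consistent with all sites, so this frame expresses $f$ with no leaders. Repeated use of Lemma 3, followed by Lemma 1, gives $\mathrm{cost}_{\sigma\to\tau}(b)=w_\tau(f)\le a+O(1)$. ∎
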